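\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\renewcommand{\hat}{\widehat}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\hvec}[1]{\widehat{\boldsymbol{#1}}}
\newcommand{\defn}{\triangleq}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\avgP}{_{\scriptscriptstyle (P)}}
\newcommand{\Lone}{\mc{L}_{1,P}}
\newcommand{\Lstd}{\mc{L}_{\mathsf{SD},P}}
\newcommand{\Lreg}{\mc{L}_{1,\mathsf{SD},P}}
\newcommand{\betaG}{\beta_{\mathsf{SD}}^{\mc{N}}}

\title{A Short Proof of Mean and Covariance Matching\\ for the Regularized Conditional GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When an image is recovered from incomplete or noisy measurements, samples from the posterior distribution show how much remains uncertain.
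The regularized conditional GAN of Bendel, Ahmad, and Schniter learns to draw such samples with the help of an $\ell_1$ penalty and a standard-deviation reward.
Its main guarantee is that, in the independent Gaussian case, minimizing this regularizer recovers the posterior mean and covariance.
We give a short proof of that guarantee.
After one change of variables, any mismatch in mean or variance appears as independent noise added to a symmetric random variable, and such noise can only increase the expected absolute value.
The proof evaluates no integrals and takes no derivatives.
It also covers zero-variance pixels and circular complex Gaussians.
\end{abstract}

\section{Introduction} \label{sec:intro}

Our setting is the recovery of an image $\vec{x}$ from measurements $\vec{y}$ that do not determine it, as in inpainting or accelerated magnetic resonance imaging (MRI).
Since many images can explain the same $\vec{y}$, one would like to \emph{sample from the posterior} $p_{\mathsf{x}|\mathsf{y}}(\cdot|\vec{y})$.
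Conditional generative adversarial networks (cGANs) \cite{Isola,Adler} produce samples quickly, but they are prone to mode collapse, where the samples for a given $\vec{y}$ are nearly identical.

Bendel et al.~\cite{Bendel} countered this with a regularizer that penalizes the $\ell_1$ error of a sample average and rewards the standard deviation (SD) of the samples.
It has since been supplemented with principal-component terms \cite{pcaGAN} and used in mass mapping \cite{Whitney}, radio interferometry \cite{Mars}, and unfolded Markov-chain samplers \cite{Spence}.
Its theoretical basis is \cite[Prop.~3.1]{Bendel}: for independent Gaussian pixels and one explicit reward weight, every minimizer has the correct posterior mean and covariance.
To our knowledge, the only existing proof is the original one \cite[App.~B]{Bendel}.
It expresses the cost through the mean of a folded normal distribution \cite{Leone}, appeals to the joint convexity of that expression, and solves two stationarity equations in turn.

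We propose a proof that treats the mean and the variance in a single step.
We standardize the true pixel and the generated pixels, pool them, and split the estimation error along the pooled mean and an independent residual.
The cost then becomes a constant plus a visibly nonnegative term, which vanishes only at the true parameters.
The same splitting explains the value of the reward weight.

\section{Problem formulation and background} \label{sec:background}

We adopt the formulation of \cite{Bendel}, writing $P\geq 2$ for the number of samples used in training.
A generator $G_{\vec{\theta}}$ receives i.i.d.\ codes $\vec{z}_1,\dots,\vec{z}_P$, independent of $(\vec{x},\vec{y})$, and returns
\begin{align}
\hvec{x}_i \defn G_{\vec{\theta}}(\vec{z}_i,\vec{y})\in\mathbb{R}^N,
\qquad\text{with average}\qquad
\hvec{x}\avgP \defn \textstyle\frac{1}{P}\sum_{i=1}^P \hvec{x}_i .
\end{align}
Given $\vec{y}$, the samples $\hvec{x}_i$ are therefore i.i.d.\ and independent of $\vec{x}$.
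The supervised-$\ell_1$ loss and the SD reward are
\begin{align}
\Lone(\vec{\theta}) &\defn \E\|\vec{x}-\hvec{x}\avgP\|_1 ,
\label{eq:Lone}\\
\Lstd(\vec{\theta}) &\defn \textstyle\sqrt{\frac{\pi}{2P(P-1)}}\,\sum_{i=1}^P \E\|\hvec{x}_i-\hvec{x}\avgP\|_1 .
\label{eq:Lstd}
\end{align}
Both are understood to be finite, so that one can form the regularizer
\begin{align}
\Lreg(\vec{\theta}) \defn \Lone(\vec{\theta})-\betaG\Lstd(\vec{\theta})
\qquad\text{with}\qquad
\betaG \defn \textstyle\sqrt{\frac{2}{\pi P(P+1)}} .
\label{eq:Lreg}
\end{align}

Losses of the form ``error minus spread'' are familiar from forecast verification, where the best-known example is the continuous ranked probability score (CRPS) \cite{Gneiting}.
In the terminology of Ferro~\cite{Ferro}, the result below says that \eqref{eq:Lreg} comes from a score that is fair for Gaussian ensembles.
But the CRPS takes absolute errors before averaging over samples, whereas \eqref{eq:Lone} averages first, so the strict propriety of the CRPS does not directly apply.

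The tools that we use are classical.
Viewing the truth as one more ensemble member is standard in spread-error analysis \cite{Fortin}.
The independence of a Gaussian sample mean from its residuals is a textbook fact \cite[Sec.~5.3]{Casella}.
That a shift cannot decrease the expected magnitude of a centered Gaussian is an elementary case of Anderson's inequality \cite{Anderson}.
The reduction to one pixel, and the variance of a sample's deviation from the average, already appear in \cite[App.~B]{Bendel}.
Our contribution is the decomposition \eqref{eq:split} below and its use on \eqref{eq:Lreg}.
The proof does not invoke any result from these references.

\section{Proposed proof} \label{sec:proposed}

\subsection{Proposed decomposition: mismatch plus symmetric residual} \label{sec:decomp}

The statement to be proved is the following.

\begin{proposition}[{Bendel et al.\ \cite[Prop.~3.1]{Bendel}}] \label{prop:main}
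Let $P\geq 2$.
Assume that, given $\vec{y}$, the entries of $\vec{x}$ are independent Gaussians, as are those of $\hvec{x}_i(\vec{\theta})$ for each $\vec{\theta}$.
Zero variances are allowed.
Assume also that some parameter value satisfies
\begin{subequations} \label{eq:goal}
\begin{align}
\E\{\hvec{x}_i(\vec{\theta})|\vec{y}\} &= \E\{\vec{x}|\vec{y}\} \\
\Cov\{\hvec{x}_i(\vec{\theta})|\vec{y}\} &= \Cov\{\vec{x}|\vec{y}\}
\end{align}
\end{subequations}
for almost every $\vec{y}$.
Then the minimizers of $\Lreg$ are exactly the $\vec{\theta}$ that satisfy \eqref{eq:goal} for almost every $\vec{y}$.
\end{proposition}

Appendix~\ref{app:main} contains the complete proof.
In \cite{Bendel}, $\vec{\theta}$ is assumed to have ``complete control'' of the generated mean and covariance, which implies our assumption that \eqref{eq:goal} is attainable.

To see the idea, take one pixel whose true value has mean and SD $(\mu_0,\sigma_0)$ and whose generated values have mean and SD $(\mu,\sigma)$.
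We exhibit independent centered Gaussians $M$ and $D$, which do not depend on these four parameters, such that
\begin{align}
\text{truth}-\text{sample average}
= \underbrace{(\mu_0-\mu)+(\sigma_0-\sigma)M}_{\text{mismatch}}
\;+\; \underbrace{(P\sigma_0+\sigma)D}_{\text{symmetric residual}}
\label{eq:split}
\end{align}
and such that the weighted reward equals $\sigma\E|D|$.
The residual alone costs $(P\sigma_0+\sigma)\E|D|$, so the reward cancels its dependence on the generator.
Any nonzero mismatch adds to this cost.

\paragraph{Why this reward weight?}
Averaging only $P$ samples leaves the term $\sigma D$ in the residual, and so the $\ell_1$ loss charges the generator for its diversity.
The weight $\betaG$ refunds exactly that charge.
The factor $\pi$ in $\betaG$ serves only to cancel the one in \eqref{eq:Lstd}, which is why we never need the value of $\E|D|$.

\paragraph{Why not minimize over $\mu$ and then over $\sigma$?}
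That is the route of \cite{Bendel}.
It can be shortened by using symmetry for $\mu$ and the Cauchy--Schwarz inequality for $\sigma$, but it still consists of two minimizations, each with its own equality case.
With \eqref{eq:split}, both parameter errors sit in one random variable, and one need only ask whether that variable is zero.

\subsection{Complex-valued and correlated pixels} \label{sec:extensions}

MR images are complex-valued.
Suppose that the pixels are circularly symmetric complex Gaussians about their means and that $\|\cdot\|_1$ sums their moduli.
Then Proposition~\ref{prop:main} holds with the same weight.
Indeed, take the $Z_i$ in Appendix~\ref{app:main} to be standard circular Gaussians.
The only step that changes is the identity $\frac12(|u+v|+|u-v|)=\max\{|u|,|v|\}$.
For complex $u,v$ it holds with ``$\geq$'' by the triangle inequality, and with equality when $u=0$.
Thus \eqref{eq:excess} holds with ``$\geq$'', and with equality at $(\mu_0,\sigma_0)$, which is all that the rest of the proof needs.

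Independence across pixels enters only in the last sentence of the proof.
If the pixels are marginally Gaussian but arbitrarily dependent, then the minimizers are exactly the generators with the correct conditional mean and the correct pixel-wise variances.

\section{Conclusion} \label{sec:conclusion}

We gave a short proof that the $\ell_1$-plus-SD regularizer of \cite{Bendel} recovers the mean and covariance of an independent Gaussian posterior.
It consists of one linear change of variables and one sign flip, and it shows that the SD reward offsets the cost of averaging finitely many samples.

\textbf{Limitations.}
Like the original result, Proposition~\ref{prop:main} concerns global minimizers of the population regularizer.
It does not address the adversarial loss, finite training sets, or the convergence of training.
Also, the proof relies on Gaussianity, both for the independence of $M$ and $D$ and for the value of the reward.
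It therefore does not replace the weight-tuning procedure that \cite{Bendel} uses for other posteriors.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}
\Large\bfseries Supplementary Materials
\end{center}

\section{Proof of Proposition~\ref{prop:main}} \label{app:main}

Fix $\vec{y}$ and a pixel.
Represent its true value as $\mu_0+\sigma_0Z_0$ and its generated values as $\mu+\sigma Z_i$ for $i=1,\dots,P$, where $\sigma_0,\sigma\geq 0$ and $Z_0,\dots,Z_P$ are i.i.d.\ $\mc{N}(0,1)$.
Let $\bar{Z}\defn\frac1P\sum_{i=1}^P Z_i$.
The $P$ summands in \eqref{eq:Lstd} are equal, and the constants in \eqref{eq:Lstd} and \eqref{eq:Lreg} multiply to $1/(P\sqrt{P^2-1})$.
Hence $\Lreg$ is obtained by summing
\begin{align}
J(\mu,\sigma)
\defn \E|\mu_0-\mu+\sigma_0Z_0-\sigma\bar{Z}|
-\sigma\E\bigg|\frac{Z_1-\bar{Z}}{\sqrt{P^2-1}}\bigg|
\label{eq:J}
\end{align}
over the pixels and averaging over $\vec{y}$.

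Introduce the pooled mean and the residual
\begin{align}
M\defn\frac{Z_0+P\bar{Z}}{P+1},
\quad
D\defn\frac{Z_0-\bar{Z}}{P+1},
\qquad\text{so that}\qquad
Z_0=M+PD,
\quad
\bar{Z}=M-D .
\label{eq:MD}
\end{align}
These are jointly Gaussian with $\Cov(M,D)=(1-P\Var\bar{Z})/(P+1)^2=0$, and so they are independent.
Also,
\begin{align}
\Var\frac{Z_1-\bar{Z}}{\sqrt{P^2-1}}
=\frac{1-1/P}{P^2-1}
=\frac{1+1/P}{(P+1)^2}
=\Var D .
\end{align}
Centered Gaussians of equal variance have the same law, so the second expectation in \eqref{eq:J} is $\E|D|$.
Substituting \eqref{eq:MD} into the first gives
\begin{align}
J(\mu,\sigma)=\E|U+aD|-\sigma\E|D|,
\qquad
U\defn(\mu_0-\mu)+(\sigma_0-\sigma)M,
\quad
a\defn P\sigma_0+\sigma .
\end{align}

Since $D$ is symmetric and independent of $U$, we have $\E|U+aD|=\E|U-aD|$.
Average these two expressions using $\frac12(|u+v|+|u-v|)=\max\{|u|,|v|\}$ for real $u,v$.
With $t_+\defn\max\{t,0\}$, this gives
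\begin{align}
\E|U+aD| = \E\max\{|U|,a|D|\} = a\E|D|+\E\big(|U|-a|D|\big)_+ ,
\label{eq:flip}
\end{align}
and therefore
\begin{align}
J(\mu,\sigma)=P\sigma_0\E|D|+\E\big(|U|-a|D|\big)_+ .
\label{eq:excess}
\end{align}
The first term does not depend on $(\mu,\sigma)$.
If $(\mu,\sigma)=(\mu_0,\sigma_0)$, then $U=0$ and the second term vanishes.
Otherwise $U\neq0$ almost surely and, given $U$, the independent Gaussian $D$ satisfies $a|D|<|U|$ with positive probability, so the second term is positive.
Thus $(\mu_0,\sigma_0)$ is the unique minimizer of $J$.

By assumption, some $\vec{\theta}_0$ attains this minimum at every pixel for almost every $\vec{y}$.\footnote{Excluding from the minimization those parameters that make \eqref{eq:Lone} or \eqref{eq:Lstd} infinite causes no difficulty.
If any parameter remains, then \eqref{eq:flip} shows that the sum of the posterior SDs has finite expectation over $\vec{y}$.
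At $\vec{\theta}_0$, both \eqref{eq:Lone} and \eqref{eq:Lstd} are constant multiples of that expectation, so $\vec{\theta}_0$ remains too.}
For any $\vec{\theta}$, the difference $\Lreg(\vec{\theta})-\Lreg(\vec{\theta}_0)$ is then the expectation of a finite sum of nonnegative terms.
It vanishes if and only if every pixel has $(\mu,\sigma)=(\mu_0,\sigma_0)$ for almost every $\vec{y}$.
Because independence across pixels makes both conditional covariance matrices diagonal, this condition is \eqref{eq:goal}.
\qed

\end{document}
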